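# The $V_\gamma$ Dimension for Kernel Regression by Slicing a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the theorem of Evgeniou and Pontil on the $V_\gamma$ dimension of the $L_p$ and $\epsilon$-insensitive losses over a ball in a Reproducing Kernel Hilbert Space (RKHS). Their bound is the minimum of a dimension term and a margin term. Both terms come here from one induction, which uses only convexity and the theorem of Pythagoras. Their refined bounds, without and with a bias, follow by examining two separations and one separation respectively.

## 1 Introduction

In this paper we bound the $V_\gamma$ dimension of the losses $|y-f(\mathbf x)|^p$ and $|y-f(\mathbf x)|_\epsilon$ when $f$ ranges over a ball of radius $A$ in an RKHS of dimension $D\le\infty$. For data of radius $R$ in feature space, Evgeniou and Pontil [6, Theorem 3.1] obtained
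$$5\min\left(D+2,\ \frac{(R^2+1)(A^2+1)}{\gamma^2}\right)$$
for the $L_1$ and $L_\epsilon$ losses, and a rescaled version for $L_p$. We prove the bound $5\min(D,R^2A^2/\gamma^2)$ from first principles. We also give short proofs of their estimates under an eigenvalue assumption [6, Theorem 4.1], and we treat a free bias without that assumption.

The main proof rests on one observation. Of the two hyperplanes that bound a slab, one is at least half the width away from the center of a given ball. Slicing the ball along that hyperplane lowers its dimension and its squared radius together. The classical count of the regions cut out by hyperplanes, which gives the dimension term, therefore gives the margin term in the same step.

Earlier work obtains the two terms separately. The argument in [6] combines Sauer's lemma, a product rule for growth functions, and the two known bounds for hyperplanes with margin [13]. The dimension-free one is usually proved with signed sums [8, 4]; see [10] for recent extensions. For maxima of affine functions, Attias and Kontorovich [2] get the margin term from covering numbers and the dimension term from VC theory. The shortest route we know from existing results uses Rademacher averages, and is discussed in section 2.1.

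Our ingredients are classical. The recursion is Schläfli's, in the form used by Cover [5]. A squared distance that drops by a fixed amount is the potential in a standard proof of Novikoff's perceptron theorem [12]. Mistake bounds of that kind are turned into counting bounds in [7, 14], and an induction with a squared-norm budget is applied to another counting problem in [9]. The statement of our Lemma 3.1 could also be derived from Sauer's lemma and the bounds for hyperplanes. What we have not seen elsewhere is its proof by a single slicing step.

Section 2 fixes the notation. Section 3 proves the main bound. Section 4 treats the eigenvalue assumption and the bias, and section 5 comments on sharpness.

## 2 Background and Motivation

Let $\mathcal H$ be a real RKHS with kernel $K$ and dimension $D\le\infty$. We write $K_{\mathbf x}=K(\mathbf x,\cdot)$, so that
$$f(\mathbf x)=\langle f,K_{\mathbf x}\rangle,\qquad \|K_{\mathbf x}\|^2=K(\mathbf x,\mathbf x).$$
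The hypothesis space is either $\mathcal H_A=\{f\in\mathcal H:\|f\|\le A\}$ or, with a bias, $\{f+b: f\in\mathcal H_A,\ b\in\mathbb R\}$. The losses are $L_p=|y-f(\mathbf x)|^p$ with $1\le p<\infty$, and $L_\epsilon=\max(|y-f(\mathbf x)|-\epsilon,\,0)$. As in [6], $B$ denotes an upper bound on the loss.

**Definition 2.1** *Let $\gamma>0$. The points $(\mathbf x_1,y_1),\dots,(\mathbf x_N,y_N)$ are shattered at scale $\gamma$ if there is a level $s$, with $\gamma\le s\le B-\gamma$, such that each of their $2^N$ separations into two classes is realized by some hypothesis $f$ in the following sense:*
$$\begin{array}{ll} L(y_i,f(\mathbf x_i))\ge s+\gamma & \text{for the points of class } 1,\\ L(y_i,f(\mathbf x_i))\le s-\gamma & \text{for the points of class } -1.\end{array}$$
*The $V_\gamma$ dimension $h$ is the supremum of the sizes of shattered sets.*

With a free bias the loss is unbounded, and $B$ is only a cap on the level. For $L_1$ and $L_\epsilon$ we never use the cap, so $B=\infty$ is allowed. Given $R>0$, we put
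$$q=\frac{\kappa^2R^2A^2}{\gamma^2},\qquad \kappa=\begin{cases}1&\text{for } L_1 \text{ and } L_\epsilon,\\ pB^{1-1/p}&\text{for } L_p,\ p>1.\end{cases}$$
For $L_p$ the factor used in [6] is $pB$. There $y$ ranges over $[-1,1]$, so the function $f=0$ shows that $B\ge1$, and hence $\kappa\le pB$.

The interest of $h$ comes from a theorem of Alon et al. [1]. Under the usual measurability conditions, the empirical means of a bounded class converge uniformly, over the class and over all distributions, exactly when $h$ is finite at every scale. Neither this theorem nor any other cited result is used in our proofs.

### 2.1 Why not use Rademacher averages

On a shattered set of size $N$, the unnormalized Rademacher average of the loss class is at least $N\gamma$. The contraction inequality [11] removes the loss, and a second moment computation [3] then gives $N\gamma\le\kappa RA\sqrt N$. This proves $h\le q$ for $\mathcal H_A$, which is the margin term with a better constant than ours.

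However, this argument says nothing about $D$. To complete the theorem one must still count the regions cut out by $2N$ hyperplanes, either by Schläfli's recursion or by Sauer's lemma. The proof below consists of that recursion alone. Once the slicing hyperplane is chosen well, the random signs, the contraction inequality and the moment computation are no longer needed.

## 3 An upper bound on the $V_\gamma$ dimension by slicing

In this section we assume that $K(\mathbf x,\mathbf x)\le R^2$ for all $\mathbf x$. No bound on $y$ is needed.

**Theorem 3.1** *For the $L_p$ and $L_\epsilon$ losses on $\mathcal H_A$, the $V_\gamma$ dimension is finite for every $\gamma>0$, and*
$$h\le 5\min(D,q).$$

**Proof.** Fix $\delta>0$. A *$\delta$-slab* is a set
$$\{f\in\mathcal H:\ \alpha<\langle f,u\rangle<\beta\},\qquad\text{where } \alpha<\beta \text{ and } \beta-\alpha\ge2\delta\|u\|.$$
Its two *sides* are $\{\langle f,u\rangle\le\alpha\}$ and $\{\langle f,u\rangle\ge\beta\}$. A *cell* of $n$ slabs is an intersection of $n$ sides, one from each slab. Cells are convex.

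A *ball* is a set $Q=\{f\in E:\|f-g\|\le\rho\}$, where $E$ is a closed affine subspace, $g\in E$ and $\rho\ge0$. Its *size* is the finite nonnegative number $\min(\dim E,\rho^2/\delta^2)$.

**Lemma 3.1** *A ball of size $m$ meets at most $8^m(9/8)^n$ cells of any $n$ $\delta$-slabs.*

*Proof of the lemma.* We use induction on $n$, for all balls at once. For $n=0$ there is one cell. For $n\ge1$, let $Q$ be as above and let $\alpha<\langle f,u\rangle<\beta$ be the last slab. Call a cell $C$ of the first $n-1$ slabs *split* if $C\cap Q$ meets both sides of the last slab. Adding that slab raises the number of cells met by $Q$ by at most the number of split cells.

Suppose some cell is split. Choose $t\in\{\alpha,\beta\}$ with $|t-\langle g,u\rangle|\ge\delta\|u\|$, and put
$$E'=\{f\in E:\langle f,u\rangle=t\}.$$
By convexity, every split cell meets $Q\cap E'$. Since $\langle\cdot,u\rangle$ is not constant on $E$, the set $E'$ is a hyperplane of $E$. Its distance from $g$ is at least $\delta$ by the choice of $t$. By the theorem of Pythagoras, $Q\cap E'$ is a ball in $E'$ of squared radius at most $\rho^2-\delta^2$, so its size is at most $m-1$.

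The induction hypothesis for $Q\cap E'$ shows that at most $8^{m-1}(9/8)^{n-1}$ cells are split. With the induction hypothesis for $Q$, the total is at most
$$(8^m+8^{m-1})(9/8)^{n-1}=8^m(9/8)^n.$$
This proves the lemma.

We now take the $L_1$ loss. Let $N$ points be shattered at level $s$, and pick one function for each separation. For each of these functions and each $i$, the residual $\langle f,K_{\mathbf x_i}\rangle-y_i$ avoids the two intervals
$$(-s-\gamma,\ -s+\gamma)\qquad\text{and}\qquad(s-\gamma,\ s+\gamma).$$
These intervals define $2N$ $\delta$-slabs with $\delta=\gamma/R$, and each chosen function lies in one of their cells. The cell determines the separation, because point $i$ is in class $-1$ exactly when its residual lies between the two intervals. Hence $\mathcal H_A$, a ball of size $m=\min(D,R^2A^2/\gamma^2)$, meets at least $2^N$ cells. Since $(9/8)^5<2$, the lemma gives
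$$2^N\le 8^m(9/8)^{2N}\le 2^{3m+2N/5},\tag{1}$$
that is, $N\le5m$.

The other losses reduce to $L_1$. For each of them the rules of Definition 2.1 read
$$|y_i-f(\mathbf x_i)|\ge r_+\ \text{ in class } 1,\qquad |y_i-f(\mathbf x_i)|\le r_-\ \text{ in class } -1,$$
with $r_-\ge0$. For $L_\epsilon$ we have $r_\pm=s\pm\gamma+\epsilon$. For $L_p$ we have $r_\pm=(s\pm\gamma)^{1/p}\le B^{1/p}$, and the mean value theorem gives $2\gamma=r_+^p-r_-^p\le\kappa(r_+-r_-)$. In both cases
$$r_+-r_-\ge 2\gamma/\kappa.\tag{2}$$
So the same points are shattered for $L_1$, with no cap, at scale $\gamma/\kappa$ and level $r_-+\gamma/\kappa$. Replacing $\gamma$ by $\gamma/\kappa$ in the $L_1$ bound completes the proof. $\square$

The reduction (2) does not depend on the hypothesis space. In the next section it is therefore enough to give the proofs for $L_1$.

## 4 Refined bounds and the case of a bias

The refined estimates of [6] assume that the matrices $G_{ij}=K(\mathbf x_i,\mathbf x_j)$ have largest eigenvalue at most $R^2$. This is stronger than a bound on the diagonal. We need it only for the shattered points, and $D$ may be finite or infinite.

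**Theorem 4.1** *Let $N$ points be shattered for the $L_p$ or $L_\epsilon$ loss by the functions $f+b$ with $f\in\mathcal H_A$. Suppose that their matrix $G$ has largest eigenvalue at most $R^2$.*

1. *If $b=0$, then $N\le\lfloor q\rfloor$.*
2. *If $b$ ranges over $\mathbb R$, then $N\le3\lfloor q/2\rfloor+2$. In particular, $N\le4\lfloor q\rfloor$ whenever $q\ge1$.*

**Proof of part 1.** For $f\in\mathcal H_A$, let $\mathbf v$ be the vector of values $f(\mathbf x_i)$. Then
$$\|\mathbf v\|^2=\Big\langle f,\sum_i v_iK_{\mathbf x_i}\Big\rangle\le A\sqrt{\mathbf v^{T}G\mathbf v}\le AR\|\mathbf v\|,$$
and so
$$\sum_{i=1}^N f(\mathbf x_i)^2\le R^2A^2.\tag{3}$$
Let $f_1$ put all the points in class $1$, and let $f_{-1}$ put them all in class $-1$. By the triangle inequality, $|f_1(\mathbf x_i)-f_{-1}(\mathbf x_i)|\ge2\gamma$ for every $i$. Applying (3) to $(f_1-f_{-1})/2\in\mathcal H_A$ gives $N\gamma^2\le R^2A^2$. $\square$

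**Proof of part 2.** Form $\lfloor N/3\rfloor$ disjoint triples of points. Order each triple so that $y_i\le y_j\le y_k$, and put its middle point $j$ in class $1$. Put all other points in class $-1$. Let $f+b$ realize this separation, and write $e_l=f(\mathbf x_l)+b-y_l$.

In each triple $|e_i|,|e_k|\le s-\gamma$ and $|e_j|\ge s+\gamma$. Therefore
$$\begin{array}{ll} f(\mathbf x_j)-f(\mathbf x_i)=(e_j-e_i)+(y_j-y_i)\ge2\gamma&\text{if } e_j>0,\\[2pt] f(\mathbf x_k)-f(\mathbf x_j)=(e_k-e_j)+(y_k-y_j)\ge2\gamma&\text{if } e_j<0.\end{array}$$
If two numbers differ by at least $2\gamma$, their squares add up to at least $2\gamma^2$. Summing over the triples and using (3), we get $2\gamma^2\lfloor N/3\rfloor\le R^2A^2$. Thus $\lfloor N/3\rfloor\le\lfloor q/2\rfloor$, which is the first bound. For $q\ge1$ we have $3\lfloor q/2\rfloor+2\le\frac32\lfloor q\rfloor+2\le4\lfloor q\rfloor$. $\square$

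For $q<1$, part 2 gives $N\le2$, and this cannot be lowered in general. The constants $b=0,\pm2\gamma,4\gamma$ already shatter two points with $y=\pm\gamma$ for $L_1$ at level $2\gamma$. The proof in [6] sets such small cases aside by assuming $N>4$.

Slicing also handles a free bias under the weaker assumption of section 3.

**Theorem 4.2** *Assume only that $K(\mathbf x,\mathbf x)\le R^2$ for all $\mathbf x$. For the $L_p$ and $L_\epsilon$ losses on $\{f+b:f\in\mathcal H_A,\ b\in\mathbb R\}$,*
$$h\le5\min(D,4q)+5.$$

**Proof.** Let $m=\min(D,4R^2A^2/\gamma^2)$, and define sides and cells in $\mathcal H\times\mathbb R$ as before. The following variant of Lemma 3.1 is proved in the Appendix.

**Lemma 4.1** *The set $\mathcal H_A\times\mathbb R$ meets at most $8^{m+1}(9/8)^n$ cells of any $n$ slabs $\{(f,b):\alpha_j<f(\mathbf x_j)+b<\beta_j\}$ with $\beta_j-\alpha_j\ge2\gamma$.*

As in section 3, $N$ shattered points give $2N$ such slabs, and $\mathcal H_A\times\mathbb R$ meets at least $2^N$ of their cells. So (1) holds with $m+1$ in place of $m$, and $N\le5(m+1)$. $\square$

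## 5 Conclusion

The dimension term and the margin term bound the same quantity: the number of times a ball can be sliced at distance at least $\delta$ from its center. We end with two remarks.

First, the bounds are close to sharp. Take the $L_1$ loss and $N$ points with $G=R^2I$ and $y_i=s=\gamma$. Every choice of values $f(\mathbf x_i)=\pm\gamma$ is attained by a function of squared norm $N\gamma^2/R^2$, so the points are shattered when $N\le q$. For the linear kernel on a ball of radius $R$ in $\mathbb R^D$, this gives $h\ge\min(D,\lfloor q\rfloor)$. Thus Theorem 3.1 is optimal up to the factor $5$ and rounding, and part 1 of Theorem 4.1 is attained.

Second, the slicing argument never uses that the level $s$ is the same at all points. Theorems 3.1 and 4.2 therefore hold unchanged for the fat-shattering dimension, in which each point has its own level.

## Appendix

**Proof of Lemma 4.1**

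We use induction on $n$. For $n=0$ there is one cell. For $n\ge1$, call a cell of the first $n-1$ slabs split if its intersection with $\mathcal H_A\times\mathbb R$ meets both sides of the last slab. By convexity, every split cell contains a pair $(f,b)$ with $f\in\mathcal H_A$ and $b=\alpha_n-f(\mathbf x_n)$.

Substituting this value of $b$ turns the first $n-1$ slabs into
$$\alpha_j-\alpha_n<\langle f,\ K_{\mathbf x_j}-K_{\mathbf x_n}\rangle<\beta_j-\alpha_n.$$
Since $\|K_{\mathbf x_j}-K_{\mathbf x_n}\|\le2R$, these are $\delta$-slabs in $\mathcal H$ with $\delta=\gamma/(2R)$. For this $\delta$, the ball $\mathcal H_A$ has size $m$. Distinct split cells give distinct cells met by $\mathcal H_A$, so by Lemma 3.1 at most $8^m(9/8)^{n-1}$ cells are split. With the induction hypothesis, the total is at most
$$(8^{m+1}+8^m)(9/8)^{n-1}=8^{m+1}(9/8)^n.\qquad\square$$
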